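# Transition Models Are Computationally Harder Than Optimal Policies in Average-Reward Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a linear MDP can be learned by fitting a transition model and planning in it. The standard efficient algorithms use least-squares backups instead. These are not expectations under a probability distribution, and the resulting instability complicates average-reward learning. We show that the obstacle to using a model is computational. A transition kernel supported on the visited states matches the accuracy of least squares, with no coverage assumption. However, under the learning with errors assumption, no polynomial-time algorithm finds such a kernel. More generally, no efficient backup operator with nontrivial accuracy is $(\sqrt d/\log d)$-Lipschitz in the sup norm, where $d$ is the feature dimension. This is tight up to the logarithm. Hardness extends to simulators and latent models, on instances where near-optimal policies for all rewards are learnable in polynomial time. Finally, a model for one given reward can be fitted efficiently, and planning in it achieves $\widetilde O(\sqrt T)$ regret.

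## 1 Introduction

Many reinforcement learning (RL) algorithms run value iteration with an estimate of the transition kernel $P$. When the estimate is itself a kernel, a backup never increases the sup-norm distance between two value functions. This matters most in the infinite-horizon average-reward setting, where no discount factor damps errors. Extended value iteration [1], which maximizes over a confidence set of kernels, has the same property.

Linear MDPs [2] allow an arbitrarily large state space, and algorithms for them estimate $PV$ by a separate regression for each value function $V$ [2–5]. Hong and Tewari [5] draw attention to the cost of this choice. They show that regression on $n$ samples can magnify a perturbation of $V$ by a factor of order $\sqrt n$, and they design a deviation-control scheme in response. They also show that the scheme is unnecessary in tabular MDPs, where the estimate is a kernel. They set extended value iteration aside because sample-efficient estimation of the transitions appears infeasible. This raises the following question.

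> *Can a linear MDP be estimated by a transition kernel, or by any comparably stable operator, at the statistical and computational cost of least squares?*

We show that the statistical cost can be matched and that, under a standard cryptographic assumption, the computational cost cannot.

**Kernels on visited states.** For any adaptively collected data, a kernel supported on the observed states satisfies the least-squares confidence bound, simultaneously for a whole class of value functions (Theorem 3).

**Hardness of stable backups.** Our main result is that no polynomial-time learner is both accurate and appreciably more stable than least squares (Theorem 5). The instability found in [5] is therefore unavoidable for efficient, uniformly accurate estimators. For simulators, even predicting the optimal bias function of one undisclosed reward is hard. Hardness also holds for latent models that generate synthetic features, with only two actions (Theorem 6). To our knowledge, this is the first computational separation of model learning from model-free RL in linear MDPs.

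**Models repaired on demand.** When the reward is known, it suffices to correct the model on the value functions that the planner produces. This gives an efficient model-based algorithm (Theorem 8). Its regret rate matches that of [4, 5] up to logarithmic factors, and its role here is to show where the hardness ends.

*Table 1: Estimators of $PV$. Stability is the sup-norm Lipschitz constant at a typical state-action pair.*

| Estimator | Accurate for | Stability | Polynomial time |
|---|---|---|---|
| Least squares [2] | all linear value functions | $O(\sqrt d)$ | yes |
| **Theorem 3** | all linear value functions | $1$ | no |
| **Algorithm 1** | the planner's value function | $1$ (visited states) | yes |
| **Lower bound (Theorem 5)** | all linear value functions | $>\sqrt d/\log d$ | required |

### 1.1 Related Work

**Stable value iteration.** Gordon [6] showed that fitted value iteration is stable when the fitting step is an averaging operation. In linear MDPs, anchor states make the empirical model a genuine MDP [7, 8]. Without them the model can have negative entries [7].

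The closest positive result is the *emulator* of Golowich, Moitra and Rohatgi [9]. It is an approximately nonnegative linear model on sampled states, computed by convex programming, that reproduces a fixed polynomial list of backups. We use the same representation. Theorem 3 obtains the least-squares confidence width for a whole value class from adaptive data. Our lower bounds show that efficiency does not survive this extension.

**Model-based and model-free learning.** Judging a model by its backups is the principle behind value-aware model learning and value equivalence [10, 11]. Sun et al. [12] give a statistical separation in favor of models. The computational lower bounds of [13, 14] concern classes in which finding a good policy is hard. In episodic linear MDPs that task is easy, even if the reward is revealed after exploration [15].

**Techniques.** Using signatures to force a generator to replay its data, and enforcing this through local checks, comes from lower bounds for private synthetic data [16, 17]. Klivans and Sherstov [18] expressed lattice decryption through quadratic thresholds. The weights behind Theorem 3 are a regularized form of the balance heuristic [19]. Our repair loop resembles the lazy updates of [20].

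## 2 Preliminaries

**Notations.** We write $\|x\|_A^2=x^\top Ax$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$, $\mathrm{Clip}(x;L,U)=(x\vee L)\wedge U$ and $\mathrm{sp}(v)=\sup v-\inf v$. Unmarked norms are Euclidean.

### 2.1 Infinite-Horizon Average-Reward RL

An MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, an unknown kernel $P$ and a reward $r$ with values in $[0,1]$.

**Assumption 1.** There are a number $J^*$ and a bounded function $v^*$ with $J^*+v^*(s)=\max_a\{r(s,a)+[Pv^*](s,a)\}$ for all $s$.

The regret along a trajectory of length $T$ is $R_T=\sum_{t\le T}(J^*-r(s_t,a_t))$.

### 2.2 Linear MDPs

**Assumption 2.** For a known map $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\varphi\|\le1$, we have $r=\langle\varphi,\theta\rangle$ and $P(\cdot|s,a)=\langle\varphi(s,a),\mu(\cdot)\rangle$. Here $\|\theta\|\le\sqrt d$, and the signed measures $\mu_j$ satisfy $\sum_j|\mu_j|(\mathcal S)^2\le d$.

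Thus $PV=\langle\varphi,w^*(V)\rangle$ with $w^*(V)=\int V\,d\mu$. Given adaptively collected transitions $(s_i,a_i,s_i')$ with features $\varphi_i$, let
$$\Lambda_n=I+\sum_{i\le n}\varphi_i\varphi_i^\top,\qquad \widehat w_n(V)=\Lambda_n^{-1}\sum_{i\le n}\varphi_iV(s_i'),\qquad b_n(s,a)=\|\varphi(s,a)\|_{\Lambda_n^{-1}}.$$

Fix $T\ge2$, $\delta\in(0,1/3)$ and a class $\mathcal V$ of $[0,1]$-valued functions that contains the constant $1$. Let $N$ be its sup-norm covering number at scale $1/T$. For a large absolute constant $C_0$, take
$$\beta\ge C_0\big(\sqrt{\log N}+d\log(dT/\delta)\big).\tag{1}$$

**Lemma 1** (from [2, Lemma D.4])**.** *With probability at least $1-\delta$, $\|\widehat w_n(V)-w^*(V)\|_{\Lambda_n}\le\beta$ for all $n\le T$ and $V\in\mathcal V$.*

The cited lemma bounds the noise term, and regularization adds at most $\|w^*(V)\|\le\sqrt d$. Least squares therefore has error at most $\beta b_n(s,a)$. The basic example is the class of *linear value functions*
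$$\mathcal V_B=\Big\{\mathrm{Clip}\big(\max_a\langle\varphi(\cdot,a),w\rangle;0,1\big):\|w\|\le B\Big\},\qquad B\ge\sqrt d,$$
for which $\log N=O(d\log(BT))$.

### 2.3 Backup Operators

A *backup operator* $F$ assigns a number $[FV](s,a)$ to each $V:\mathcal S\to[0,1]$ and each pair $(s,a)$. At a given pair, we call it

- *$\varepsilon$-accurate* if $|FV-PV|\le\varepsilon$ for all $V\in\mathcal V_B$;
- *$L$-stable* if $|FV-FV'|\le L\|V-V'\|_\infty$ for all $V,V'$.

Every kernel is $1$-stable. So is the maximum or minimum over any set of kernels. The constant operator $1/2$ is trivially $1/2$-accurate.

An *efficient learner* consists of two randomized algorithms.

- **Fit** receives circuits describing $\mathcal S$ and $\varphi$. It may sample $P(\cdot|s,a)$ at any pairs it chooses, which includes following a trajectory. It outputs a description of $F$.
- **Eval** receives that description, a pair $(s,a)$ and query access to $V$. It returns $[FV](s,a)$ within $1/d$, with probability at least $1-1/d$.

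Both run in time polynomial in $d$, $|\mathcal A|$, $B$ and the circuit sizes. Our lower bounds use the learning with errors (LWE) assumption with polynomial modulus.

**Assumption 3.** There are a modulus $Q$ with $4K^4\le Q\le\mathrm{poly}(K)$ and an efficiently samplable distribution of integers $e$ with $|e|\le Q/(4K^4)$ such that the following holds. For a uniform secret $\mathbf k\in\mathbb Z_Q^K$, no polynomial-time algorithm distinguishes independent samples $(\langle\mathbf c,\mathbf k\rangle+e\bmod Q,\ \mathbf c)$, with $\mathbf c$ uniform, from uniform samples with non-negligible advantage.

This follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors [21]. It implies one-way functions, and hence signatures that are existentially unforgeable under chosen-message attack [22].

### 2.4 Previous Work

Hong et al. [4] obtain regret $\widetilde O(\mathrm{sp}(v^*)\sqrt{d^3T})$ by clipping each value function relative to its minimum over $\mathcal S$. Hong and Tewari [5] use a threshold computed from visited states, and so must compare value iterations run with different thresholds. To do so, they clip each action-value function to an interval $[L,U]$ built from its two predecessors.

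The proof of their deviation bound (Lemma 3 in the April 2025 version) uses $\mathrm{Clip}(x;L,U)\ge L$. This requires $L\le U$, which fails if the threshold stays constant while the two predecessors differ. We do not rely on that lemma.

## 3 Estimator Design and Analysis

### 3.1 Kernels on Visited States

For $G=(g_1,\dots,g_n)\in(\mathbb R^d)^n$, write $G(V)=\sum_iV(s_i')g_i$ and
$$[P_GV](s,a)=V(s_1)+\frac{\langle\varphi(s,a),\,G(V)-V(s_1)G(1)\rangle}{1\vee\langle\varphi(s,a),G(1)\rangle}.$$
Call $G$ *nonnegative at* $(s,a)$ if $\langle\varphi(s,a),g_i\rangle\ge0$ for all $i$. In that case $P_G(\cdot|s,a)$ is a probability distribution: excess mass is normalized away, and missing mass is placed on $s_1$.

Consider separately whether $\langle\varphi,G(1)\rangle$ exceeds $1$. For any $G$, any $[0,1]$-valued $V$ and any $z\in[0,1]$, this gives
$$|P_GV-z|\le|\langle\varphi,G(V)\rangle-z|+|\langle\varphi,G(1)\rangle-1|.\tag{2}$$

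**Lemma 2.** *With probability at least $1-\delta$, for every $n\le T$ there is a $G^*$, nonnegative at all pairs and with $\|g_i^*\|\le1$, such that $\|G^*(V)-w^*(V)\|_{\Lambda_n}\le\beta$ for all $V\in\mathcal V$.*

The proof (Appendix A) uses importance weights relative to the sum of all past transition distributions. Their second moment is controlled by the same matrix $\Lambda_n$ as least squares. These weights depend on the unknown $\mu$, but their existence is enough.

**Theorem 3.** *Under Assumption 2, there is a rule, using only the data, $\varphi$ and $\mathcal V$, that returns a kernel $\widehat P$ supported on the observed states. With probability at least $1-2\delta$,*
$$|[\widehat PV](s,a)-[PV](s,a)|\le6\beta\,b_n(s,a)\quad\text{for all }n\le T,\ V\in\mathcal V\text{ and }(s,a).$$

*Proof.* Choose any everywhere nonnegative $G$ with $\|G(V)-\widehat w_n(V)\|_{\Lambda_n}\le2\beta$ for all $V\in\mathcal V$, and return $P_G$. By Lemmas 1 and 2, $G^*$ is feasible and every feasible $G$ satisfies $\|G(V)-w^*(V)\|_{\Lambda_n}\le3\beta$. Apply (2). ∎

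### 3.2 Hard Instances

To predict at a new pair, a kernel must decide which observed next states could have come from that pair. We hide this information by encrypting it. A suitable value function can still decrypt, because the maximum over actions can search over plaintexts.

Fix $m\le K$, with $K$ large. A *label* is a triple
$$\ell=(j,x,\omega)\in\{1,\dots,m\}\times\mathbb Z_K\times\{0,\dots,m-1\}.$$
Number the labels $0,\dots,M-1$, where $M=m^2K$. Draw an LWE secret $\mathbf k$ and a signature key pair. An encryption of $\ell$ is $c=(c_0,\mathbf c)$, where $\mathbf c$ is uniform and
$$c_0=\langle\mathbf c,\mathbf k\rangle+\lfloor\ell Q/M\rfloor+e\bmod Q.$$
Residues are represented in $\{0,\dots,Q-1\}$. The MDP $\mathcal M_{m,K}$ is defined as follows.

- **States.** A *context* is an element of $\mathbb Z_K^m$. A *message* is an element $c\in\mathbb Z_Q^{K+1}$ together with a valid signature. The verification key is public.
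- **Actions.** These are the integers $a$ with $|a|\le2KQM$. Action $a$ carries the label $\ell(a)=a\bmod M$.
- **Transitions from a context $s$.** If $\ell(a)$ has middle entry $x$, the *address* of $(s,a)$ is $u=s+(x,\dots,x)$. The next state is a signed encryption of $(j,u_j,\omega)$, with $j$ and $\omega$ uniform.
- **Transitions from a message.** The next state is a uniform context.

Let $\mathbf e_{jx}$ denote the standard basis vectors of $\mathbb R^{mK}$. A context pair with address $u$ has feature
$$\varphi=\Big(\tfrac1m\textstyle\sum_j\mathbf e_{ju_j},\ 0,\ 0\Big).$$
A message pair with $\ell(a)=(j,x,\omega)$ has feature
$$\varphi=\Big(0,\ \tfrac12,\ \tfrac1C\big(\mathbf e_{jx},\ \tfrac\omega m\mathbf e_{jx},\ \mathbf t\mathbf t^\top\big)\Big),\qquad\mathbf t=(c_0-\lfloor aQ/M\rfloor,\,-\mathbf c).$$
Here $C=\mathrm{poly}(K)$ is an integer large enough that $\|\varphi\|\le1$.

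Coordinate $(j,x)$ of the first block has as its measure the law of a signed encryption of $(j,x,\omega)$ with $\omega$ uniform. The middle coordinate has twice the uniform measure on contexts, and the other coordinates have measure zero. So Assumption 2 holds with $d=3mK+1+(K+1)^2$.

These MDPs are easy to solve. For any bounded reward, put $\bar r=\max_ar(\cdot,a)$ and, on contexts, $W=\max_a(r+P\bar r)(\cdot,a)$. Substitution verifies Assumption 1 with
$$J^*=\tfrac12\mathbb E_{s\text{ uniform}}W(s),\qquad v^*=\bar r\ \text{ on messages},\qquad v^*=W-J^*\ \text{ on contexts}.\tag{3}$$
In particular, $\mathrm{sp}(v^*)\le2$ for rewards in $[0,1]$.

**Lemma 4.** *There is $B=\mathrm{poly}(K)$ with the following property. Let $f(j,x,\omega)=\alpha_{jx}+\alpha'_{jx}\omega/m$, where $\alpha_{jx},\alpha'_{jx}\in\{0,1\}$ are not both $1$. Then for some $w_f$ with $\|w_f\|\le B$, the function $\langle\varphi,w_f\rangle$ vanishes at contexts, and $\max_a\langle\varphi(s,a),w_f\rangle$ lies in*

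- *$[-4,1]$ at every message $s$;*
- *$[f(\ell)-K^{-2},f(\ell)]$ if $s$ is a signed encryption of $\ell$.*

### 3.3 Lower Bounds

A *fresh pair* is an independent uniform context together with action $0$. Every policy spends half of its time at uniform contexts, so the lower bounds do not rely on rarely visited states.

**Theorem 5.** *Suppose Assumption 3 holds. Fix $\varepsilon<1/2$ and an efficient learner, and run it on $\mathcal M_{K,K}$. The probability that its operator is both $\varepsilon$-accurate and $(\sqrt d/\log d)$-stable at a fresh pair is at most $1/2+o(1)$ as $K\to\infty$. The probability is over the keys, the run of the learner and the pair.*

In particular, extended value iteration cannot be implemented efficiently with confidence sets that are narrow for all linear value functions.

The idea is as follows. Let $u$ be the address of the fresh pair, and call a label a *hit* if $x=u_j$. Define two functions of the label:
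$$f^1=\begin{cases}1&\text{on hits}\\ \omega/m&\text{otherwise,}\end{cases}\qquad f^0=\begin{cases}0&\text{on hits}\\ \omega/m&\text{otherwise.}\end{cases}\tag{4}$$
Their expectations at the fresh pair are $1$ and $0$. At every sampled pair, a hit has probability $o(\log K/K)$. There, shifting all values slightly turns the distribution of $f^1$ into that of $f^0$. Encryption prevents the learner from telling the shifted values from true values of $f^0$. Its output must therefore move by a constant under a very small perturbation.

A generative model remains hard to learn under a much weaker accuracy requirement. We consider two kinds.

- A *simulator* is a randomized circuit that maps pairs to states, and so defines a kernel $\widehat P$.
- A *latent model* for a two-action MDP is a randomized circuit that maps a pair to any two vectors $\widehat\varphi_0,\widehat\varphi_1$ in the unit ball. For $V_w=\max_a\langle\varphi(\cdot,a),w\rangle$, it predicts $PV_w$ by $\mathbb E\max_a\langle\widehat\varphi_a,w\rangle$.

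**Theorem 6.** *Suppose Assumption 3 holds, and consider polynomial-time algorithms with the access given to Fit. Expectations are over the algorithm's run and a fresh pair.*

*(i) For every algorithm that outputs a simulator, there are constants $m$ and $c>0$, depending only on the exponent of its running time, with the following property. For all large $K$, some instance $\mathcal M_{m,K}$ and some fixed linear reward satisfy*
$$\mathbb E\big[(\widehat Pv^*-Pv^*)^2\big]\ge c\cdot\mathrm{sp}(v^*)^2>0.$$

*(ii) There are a two-action variant of $\mathcal M_{K,K}$ and a constant $c$ with the following property. For every algorithm that outputs a latent model and all large $K$, some instance and some fixed unit vector $w$ have expected absolute prediction error at least $d^{-c}$.*

Both theorems are proved in Appendix B.

**Least squares on the same instances.** Follow one trajectory with action $0$ and keep $n$ transitions out of contexts. Their addresses are independent and uniform. Exchangeability and $\Lambda_{n+1}\preceq2\Lambda_n$ give $\mathbb E\,b_n^2\le2d/n$ at a fresh pair.

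The least-squares backup is $\sum_i\lambda_iV(s_i')$, where $\lambda_i=\varphi^\top\Lambda_n^{-1}\varphi_i$ and $\sum_i\lambda_i^2\le b_n^2$. It is therefore $\sqrt n\,b_n$-stable. With probability $0.9$, it is $O(\sqrt d)$-stable and $\widetilde O(\sqrt{d^3/n})$-accurate, so Theorem 5 is tight up to $\log d$. The kernel of Theorem 3 has the same order of accuracy and is $1$-stable.

Now let any linear reward be revealed. Act greedily at messages and maximize $r+\langle\varphi,\widehat w_n(\bar r)\rangle$ at contexts. By (3), the loss in average reward is at most $\beta\,\mathbb E_s\max_ab_n(s,a)$. Each context has $K$ addresses, so with probability $0.9$ the loss is $\widetilde O(\sqrt{Kd^3/n})$ for all rewards at once. The same argument applies to the two-action variant. This completes the separation.

### 3.4 Repairing a Model on Demand

The lower bounds exploit value functions that the learner cannot find. When the reward is known, the planner supplies the only one that matters.

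Let $H\ge1\vee\mathrm{sp}(v^*)$ and $\gamma=1-1/T$. Along a single trajectory $s_i'=s_{i+1}$, and we write $\mathcal D=\{s_1,\dots,s_{n+1}\}$. For $v:\mathcal D\to[0,H]$, define at all states
$$\begin{aligned}q&=r+\gamma\,\mathrm{Clip}(P_Gv;0,H)+H(1\wedge9\beta b_n),\\ J&=\min_{s\in\mathcal D}\max_aq(s,a),\\ \Phi v&=\mathrm{Clip}\big(\max_aq(\cdot,a)-J;0,H\big).\end{aligned}\tag{5}$$
If $G$ is nonnegative on $\mathcal D\times\mathcal A$, iterating $\Phi$ is span-truncated value iteration [23] in a finite MDP on $\mathcal D$.

**Algorithm 1 (Plan-and-Repair).** For $t=1,\dots,T$:

1. If $t=1$ or $\det\Lambda_{t-1}>2\det\Lambda_n$, start an epoch. Set $n=t-1$ and $G=0$. Let $\mathcal C$ be the polytope of models with entries in $[-1,1]$ that are nonnegative on $\mathcal D\times\mathcal A$. Repeat:
   - *Plan.* Apply $\Phi$ to the zero function $\lceil2T\log T\rceil$ times to obtain $v$. Form $q$, $J$ and $v^+=\Phi v$ by (5).
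   - *Test.* For $V\in\{1,v^+/H\}$, compute $z=G(V)-\widehat w_n(V)$. If $\|z\|_{\Lambda_n}\le3\beta$ in both cases, leave the loop.
   - *Repair.* For a failed test, put $x=\Lambda_nz/\|z\|_{\Lambda_n}$. Intersect $\mathcal C$ with $\{G':\langle x,G'(V)-\widehat w_n(V)\rangle\le2\beta\}$, and replace $G$ by its Euclidean projection onto $\mathcal C$.
2. Play $a_t\in\arg\max_aq(s_t,a)$.

If $\mathcal C$ becomes empty or an epoch needs more than $T^3$ repairs, the algorithm plays arbitrarily from then on.

### 3.5 Regret Analysis

Appendix D gives a fixed class $\mathcal V$ that contains every function we test or analyze. It satisfies (1) with $\beta=C_1d\log(dT/\delta)$ for an absolute constant $C_1$.

**Lemma 7.** *On the events of Lemmas 1 and 2, the set $\mathcal C$ is never empty and each epoch makes at most $T^3$ repairs.*

*Proof.* Since $\|x\|_{\Lambda_n^{-1}}=1$, the model $G^*$ satisfies every constraint. The current $G$ violates the new constraint by more than $\beta\ge1$. The normal vector $(V(s_i')x)_{i\le n}$ has norm at most $\sqrt{n(n+1)}\le T$, so the projection moves $G$ by at least $1/T$. It therefore decreases $\|G-G^*\|^2$ by at least $1/T^2$. Initially this quantity is at most $T$. ∎

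A model that passes the tests satisfies $J\ge J^*-H/T$, and $(J,v^+)$ approximately solves the true optimality equation along the trajectory. Summing the errors gives the following result (Appendix C).

**Theorem 8.** *Under Assumptions 1 and 2, with $r$ and $H$ known and probability at least $1-3\delta$, Algorithm 1 uses $O(d\log T)$ stationary deterministic policies and has regret*
$$R_T=O\big(H\sqrt{d^3T\log T}\,\log(dT/\delta)\big).$$

### 3.6 Computational Complexity

There are $O(dT^3\log T)$ planning rounds. Each runs $O(T\log T)$ value iterations on at most $T$ states. It also solves at most one convex quadratic program, with at most $dT$ variables and polynomially many constraints. Features are evaluated only at visited states. The cost is polynomial in $T$, $d$ and $|\mathcal A|$, and does not depend on $|\mathcal S|$.

## 4 Conclusion

In linear MDPs, a transition model that serves all value functions needs essentially no more data than least squares. Under LWE it cannot be computed efficiently, and neither can a comparably stable backup operator. A model fitted to a given reward avoids the obstruction.

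Our lower bounds concern one-step predictions. They do not exclude a model that predicts badly but still leads a planner to good actions. It would also be useful to identify conditions on the features, weaker than anchor states, under which accurate models can be computed efficiently.

## A Concentration Inequalities

### Proof of Lemma 2

Let $\nu=\sum_j|\mu_j|$ and $\dot\mu=d\mu/d\nu$. Then $\nu(\mathcal S)\le d$ and $\|\dot\mu\|\le1$. The density of $P(\cdot|s,a)$ is $\langle\varphi(s,a),\dot\mu\rangle$. By considering a countable dense set of features and setting $\dot\mu=0$ on a null set, we may assume that all these densities are nonnegative everywhere.

Write $P_i=P(\cdot|s_i,a_i)$, $p_i=\langle\varphi_i,\dot\mu\rangle$ and $D=d+\sum_{i\le n}p_i$. Set
$$g_i^*=\dot\mu(s_i')/D(s_i').$$
These vectors have norm at most $1$, and $G^*$ is nonnegative at all pairs.

**Second moment.** Fix $x$ with $\|x\|_{\Lambda_n^{-1}}\le1$. Put $u=\Lambda_n^{-1}x$ and $\lambda_i=\langle u,\varphi_i\rangle$, so that $\|u\|^2+\sum_i\lambda_i^2\le1$. The function $h=\langle x,\dot\mu\rangle/D$ satisfies
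$$hD=\langle u,\dot\mu\rangle+\sum_i\lambda_ip_i.$$
Hence $|h|\le1$. Cauchy–Schwarz gives $h^2D\le\|u\|^2/d+\sum_i\lambda_i^2p_i$, and integrating yields
$$d\int h^2d\nu+\sum_iP_ih^2\le1.\tag{6}$$
With $Z_n(f)=\sum_{i\le n}(f(s_i')-P_if)$, we have
$$\langle x,G^*(V)-w^*(V)\rangle=Z_n(Vh)-d\int Vh\,d\nu.$$
By (6) and $\nu(\mathcal S)\le d$, the last term has absolute value at most $d$.

**Uniform deviation.** Let $f$ be fixed with $|f|\le c$. Since $e^z\le1+z+z^2$ for $z\le1$, both processes $\exp(\pm Z_n(f)/c-\sum_iP_if^2/c^2)$ are supermartingales. By Ville's inequality, with probability at least $1-2e^{-\iota}$,
$$|Z_n(f)|\le c^{-1}\sum_{i\le n}P_if^2+c\iota\quad\text{for all }n.\tag{7}$$

The function $h$ belongs to the fixed family
$$\Big\{\frac{\langle x,\dot\mu\rangle}{d+(\langle y,\dot\mu\rangle\vee0)}:\ \|x\|\le\sqrt{T+1},\ \|y\|\le T\Big\}.$$
This family is $O(\sqrt T)$-Lipschitz in $(x,y)$, so it has a $1/T$-net of log-size $O(d\log T)$. Let $\iota_0$ be a large multiple of $d\log(dT/\delta)$, and put $\iota_1=\iota_0+\log N$ and $\tau=\iota_1^{-1/2}$. Define
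$$h^\flat=\mathrm{Clip}(h;-\tau,\tau),\qquad h^\sharp=\mathrm{Clip}(|h|-\tau;0,1)\le h^2/\tau.$$

Apply (7) over the nets, first to $Vh^\flat$ with $(c,\iota)=(\tau,\iota_1)$ and then to $h^\sharp$ with $(c,\iota)=(1,\iota_0)$. The total failure probability is at most $\delta$. Passing from a net point to the actual function changes $Z_n(f)$ and $\sum_iP_if^2$ by $O(1)$. Using (6), we obtain
$$|Z_n(Vh^\flat)|=O(\sqrt{\iota_1}),\qquad\sum_iP_ih^\sharp\le\sqrt{\iota_1},\qquad\sum_ih^\sharp(s_i')=O(\sqrt{\iota_1}+\iota_0).$$
Since $|h-h^\flat|=h^\sharp$, it follows that $|Z_n(Vh)|=O(\sqrt{\iota_1}+\iota_0)$. Taking the supremum over $x$ proves the lemma. ∎

## B Lower Bounds

### B.1 Proof of Lemma 4

Let $\Delta=\lfloor Q/M\rfloor\ge Q/(2K^3)$, so that $|e|\le\Delta/(2K)$. Define
$$\rho(c,a)=c_0-\langle\mathbf c,\mathbf k\rangle-\lfloor aQ/M\rfloor=\langle\mathbf t,(1,\mathbf k)\rangle.$$
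The grid points $\lfloor aQ/M\rfloor$ have gaps $\Delta$ or $\Delta+1$, and the grid extends beyond the range of $c_0-\langle\mathbf c,\mathbf k\rangle$. So every message has an action with $|\rho|\le\Delta$. If $c$ encrypts $\ell$, then one action with label $\ell$ has $\rho=e$, and all other actions have $|\rho|\ge3\Delta/4$.

Take $w_f=\big(0,\,0,\,C(\alpha,\alpha',-4\Delta^{-2}(1,\mathbf k)(1,\mathbf k)^\top)\big)$, which has polynomial norm. At a message,
$$\langle\varphi,w_f\rangle=f(\ell(a))-4\rho(c,a)^2/\Delta^2.$$
The maximum over $a$ therefore lies in $[-4,1]$. At an encryption of $\ell$, the correct action scores between $f(\ell)-K^{-2}$ and $f(\ell)$, and every other action scores below $-1$. ∎

### B.2 Real and Ideal Experiments

In the *real experiment* we draw the keys, run the learner, and draw a fresh pair with address $u$. Let $u^1,\dots,u^n$ be the addresses at which the learner samples. By padding, $n$ is a fixed polynomial in $K$.

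Let $\ell_i=(j_i,x_i,\omega_i)$ and $c^i$ be the resulting labels and ciphertexts. The ciphertexts are distinct except with negligible probability, and we disregard that event. Let $\eta_i$ be the fraction of coordinates on which $u^i$ and $u$ agree.

In the *ideal experiment* each ciphertext is replaced by a uniform one before it is signed. We use four facts.

**(F1)** In the real experiment, an efficient procedure given the learner's view, $u$, the labels and $\mathbf k$ produces a message with an unsampled ciphertext only with negligible probability. A forger can simulate all of these inputs using a signing oracle.

**(F2)** Consider a polynomially bounded statistic that is efficiently computable from the view, $u$ and the labels. Its means in the two experiments differ negligibly. An LWE distinguisher can generate the signature keys and the labels, and add $\lfloor\ell_iQ/M\rfloor$ to its $i$th sample.

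**(F3)** In the ideal experiment, conditionally on the view and $u$, the pairs $(j_i,\omega_i)$ are independent and uniform. In particular, $\ell_i$ is a hit with probability $\eta_i$.

**(F4)** In both experiments $u$ is independent of the sampled addresses. Hence $\Pr(\max_i\eta_i\ge t/m)\le n\binom mtK^{-t}$ for every integer $t\ge1$.

### B.3 Proof of Theorem 5

Here $m=K$ and $L=\sqrt d/\log d=O(K/\log K)$. All backups are evaluated at the fresh pair. Let $\mathcal E$ be the event that $F$ is $\varepsilon$-accurate and $L$-stable there. For $y\in[0,1]^n$, let $Y[y]$ be the function that equals $y_i$ at messages with ciphertext $c^i$ and $0$ at all other states.

**Reduction to tables.** For $\sigma\in\{0,1\}$, let $V^\sigma\in\mathcal V_B$ be the value function with weight $w_{f^\sigma}$, where $f^\sigma$ is defined in (4). By Lemma 4, $|PV^\sigma-\sigma|\le K^{-2}$.

Let $\widetilde V^\sigma$ be obtained from $V^\sigma$ by setting it to zero at unsampled ciphertexts. By (F1), runs of Eval on these two functions with the same coins agree except with negligible probability. Thus $|FV^\sigma-F\widetilde V^\sigma|\le2/d$ with probability $1-o(1)$.

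Put $y_i^\sigma=f^\sigma(\ell_i)$. Then $\|\widetilde V^\sigma-Y[y^\sigma]\|_\infty\le K^{-2}$. On $\mathcal E$, outside an event of probability $o(1)$, it follows that
$$FY[y^0]\le\varepsilon+o(1),\qquad FY[y^1]\ge1-\varepsilon-o(1).\tag{8}$$

**A small perturbation.** Let $\mathsf U$ be the uniform law on $\{0,1/m,\dots,(m-1)/m\}$, and let $\Gamma(z)=\mathrm{Clip}(\lfloor mz\rfloor/m;0,1)$. For $\eta\le1/2$ and $\xi$ uniform on $[0,1)$,
$$\Gamma\Big(\frac{\xi}{1-\eta}\Big)\sim\eta\delta_1+(1-\eta)\mathsf U,\qquad\Gamma\Big(\frac{\xi-\eta}{1-\eta}\Big)\sim\eta\delta_0+(1-\eta)\mathsf U.$$
These two variables differ by at most $2\eta+1/m$.

Independently for each $i$, take $\eta=\eta_i$ and draw $\widetilde y_i$ from the conditional law of the second variable, given that the first equals $y_i^1$. If $\eta_i>1/2$, draw $\widetilde y_i$ directly from $\eta_i\delta_0+(1-\eta_i)\mathsf U$. This sampling is efficient and does not use $\mathbf k$.

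Take $t=\lceil\log K/\sqrt{\log\log K}\rceil$. Then $t!$ grows faster than any polynomial in $K$, and the bound in (F4) is at most $n/t!=o(1)$. So with probability $1-o(1)$,
$$L\|\widetilde y-y^1\|_\infty\le L(2t+1)/K=o(1).$$
Combining this with (8) and stability gives, in the real experiment,
$$\Pr\big(\mathrm{Eval}(Y[y^0])<\tfrac12\big)+\Pr\big(\mathrm{Eval}(Y[\widetilde y])>\tfrac12\big)\ge2\Pr(\mathcal E)-o(1).\tag{9}$$

**Indistinguishability.** By (F3), the vectors $y^0$ and $\widetilde y$ have the same conditional law in the ideal experiment, given the view and $u$. The left side of (9) is therefore at most $1$ in that experiment. By (F2), it is at most $1+o(1)$ in the real experiment. ∎

### B.4 Proof of Theorem 6(i)

For all $m\le K$, the instance size is bounded by one fixed polynomial in $K$. Hence $n\le K^\kappa$ for large $K$, where the integer $\kappa$ depends only on the exponent of the running time. Set $m=4(\kappa+1)$. By (F4) with $t=\kappa+1$, we have $\max_i\eta_i<1/4$ with probability $1-o(1)$.

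At the fresh pair, let $\pi_{jx}$ be the probability, over the simulator's coins, that it outputs a sampled ciphertext whose label begins with $(j,x)$. Let $\pi_0$ be its probability of outputting a context. By (F1), the remaining probability has negligible mean. By (F3) and (F2), $\pi_{\rm hit}=\sum_j\pi_{ju_j}$ has mean at most $1/4+o(1)$.

For $f=f(j,x)\in\{0,1\}$, consider the reward $\langle\varphi,w_f\rangle$. Its rescaling $\frac12+\langle\varphi,w_f\rangle/(2B)$ has parameter $\mu(\mathcal S)/2+w_f/(2B)$ and satisfies Assumption 2. The claim is invariant under this rescaling, so we use the unscaled reward. By (3) and Lemma 4, $\mathrm{sp}(v^*)\le6$, and $|v^*|\le2$ at contexts.

Write $E_f=\widehat Pv^*-Pv^*$ at the fresh pair. Then
$$E_f=\sum_{j,x}\Big(\pi_{jx}-\frac{\mathbb 1\{x=u_j\}}m\Big)f(j,x)+E_f',\qquad\|E'_f\|_{L^2}\le2\|\pi_0\|_{L^2}+o(1).$$
For uniformly random $f$, the conditional variance of the sum is at least
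$$\frac14\sum_j\Big(\pi_{ju_j}-\frac1m\Big)^2\ge\frac{(1-\pi_{\rm hit})^2}{4m}.$$
Averaging over $f$ as well, we get $\|E_f\|_{L^2}\ge\frac3{8\sqrt m}-2\|\pi_0\|_{L^2}-o(1)$.

For $f\equiv1$, the bias is $1+o(1)$ at encryptions and $\frac12+o(1)$ at contexts. Hence $\|E_1\|_{L^2}\ge\frac12\|\pi_0\|_{L^2}-o(1)$.

One of the two bounds is at least $\frac1{16\sqrt m}-o(1)$, according to whether $\|\pi_0\|_{L^2}$ exceeds $\frac1{8\sqrt m}$. By averaging, some fixed keys and some fixed $f$ attain it. Since $\mathrm{sp}(v^*)\le6$, the claim follows. ∎

### B.5 Proof of Theorem 6(ii)

**Instances.** Take $m=K$ and actions $\{0,1\}$. At a context $s$, action $a$ has address $s+(a,\dots,a)$. Transitions are otherwise unchanged.

Express signature verification as a circuit of half-adders with a constant wire $\psi_0=1$. Each gate imposes an equation $\psi_{\rm in}+\psi_{\rm in'}=\psi_{\rm sum}+2\psi_{\rm carry}$, and acceptance imposes $\psi_{\rm out}=\psi_0$. Let $\psi(s)$ list the wire values on message $s$, including the inputs. The Boolean solutions of these equations with $\psi_0=1$ are exactly the vectors $\psi(s)$.

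Give a message the features $\varphi(s,a)=(0,\frac12,a\psi(s)/C)$, for a suitable $C=\mathrm{poly}(K)$. This is a linear MDP with $K\le d\le\mathrm{poly}(K)$, and (F1)–(F4) still hold.

**Tests.** A *test* is a function $\sum_l\alpha_l|\langle w_l,\psi\rangle|$ with $\sum_l|\alpha_l|\|w_l\|\le\mathrm{poly}(K)$. All polynomials in this proof are independent of the algorithm. Since $|y|\vee|z|=\frac12(|y+z|+|y-z|)$, the following are tests:
$$\mathrm{def}(\psi)=\sum_i\big(|\psi_i|\wedge|\psi_0-\psi_i|\big)+\sum_{\text{equations }\langle w,\psi\rangle=0}|\langle w,\psi\rangle|,$$
$$S_{jx}(\psi)=\frac4\Delta\sum_{a:\ \ell(a)=(j,x,\cdot)}\Big[\big(|\rho_a(\psi)|\vee\tfrac\Delta2|\psi_0|\big)-\big(|\rho_a(\psi)|\vee\tfrac\Delta4|\psi_0|\big)\Big].$$
Here $a$ ranges over the integers used as actions in Section 3.2, and $\rho_a$ expresses $\rho(c,a)$ as a linear form in the ciphertext bits and $\psi_0$. At a signed encryption, $\mathrm{def}=0$, and $S_{jx}$ indicates whether the label begins with $(j,x)$.

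Suppose the expected prediction error is at most $\epsilon$ for all instances and all unit $w$. Let $\widehat\psi$ be $C$ times the last block of $\widehat\varphi_1-\widehat\varphi_0$. For $w$ supported on that block, the predictions for $w$ and $-w$ add up to $\mathbb E|\langle w,\widehat\psi\rangle|/C$. So every fixed test is predicted with expected error at most $\mathrm{poly}(K)\epsilon$.

Let $S=\sum_jS_{ju_j}$, whose true backup at the fresh pair is $1$. Its prediction error is at most the sum of the errors over all $(j,x)$. Therefore
$$\mathbb E\,S(\widehat\psi)\ge1-\mathrm{poly}(K)\epsilon,\qquad\mathbb E|\widehat\psi_0|\le1+\mathrm{poly}(K)\epsilon,\qquad\mathbb E\,\mathrm{def}(\widehat\psi)\le\mathrm{poly}(K)\epsilon.$$

**Rounding.** Choose a Boolean vector $\chi$ with $\chi_0=1$ that minimizes $\|\widehat\psi-\widehat\psi_0\chi\|_1$. This distance is at most $\mathrm{def}(\widehat\psi)$. If $\chi$ violates an equation, then $|\widehat\psi_0|\le2\,\mathrm{def}(\widehat\psi)$, because the coefficients are integers of size at most $2$. Otherwise $\chi$ encodes a message.

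Let $X$ indicate that $\chi$ encodes a sampled ciphertext whose label is a hit. The function $S$ is $\mathrm{poly}(K)$-Lipschitz, $S(\widehat\psi_0\chi)=|\widehat\psi_0|S(\chi)$, and $|\widehat\psi_0|\le2C$. Hence
$$S(\widehat\psi)\le|\widehat\psi_0|X+\mathrm{poly}(K)\big(\mathrm{def}(\widehat\psi)+\mathbb 1\{\chi\text{ encodes a forgery}\}\big).$$

Take $\epsilon=d^{-c}$ with $c$ large. By (F1), the statistic $|\widehat\psi_0|(X-\frac12)$ has mean at least $\frac12-o(1)$ in the real experiment. By (F3) and (F4), its mean in the ideal experiment is at most $o(1)$. It is polynomially bounded and does not use $\mathbf k$, which contradicts (F2). ∎

## C Regret Analysis

### Proof of Theorem 8

We may assume $H\le T$, since otherwise the bound is trivial. Work on the events of Lemmas 1 and 2. Fix an epoch and its final $G,v,q,J,v^+$.

**Approximate fixed point.** On $\mathcal D$, the operator $P_G$ is a kernel, so the inner clip in (5) has no effect. The map $y\mapsto y\wedge(\min y+H)$ is monotone and commutes with adding constants, so it is nonexpansive in the span seminorm. Hence $\Phi$ is a $\gamma$-contraction in span on $\mathcal D$.

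All iterates have minimum zero on $\mathcal D$, so $\max_{\mathcal D}|v-v^+|\le H/T^2$. Consequently, $\|G(v)-G(v^+)\|_{\Lambda_n}\le H\sqrt d\le H\beta$. The two tests and Lemma 1 now give, at every pair,
$$|\langle\varphi,G(1)\rangle-1|\le4\beta b_n,\qquad|\langle\varphi,G(v)\rangle-Pv^+|\le5H\beta b_n.$$
By (2), $|\mathrm{Clip}(P_Gv;0,H)-Pv^+|\le H(1\wedge9\beta b_n)$. Therefore
$$r+Pv^+-H/T\le q\le r+Pv^++18H\beta b_n.\tag{10}$$

**Optimism.** Let $\Xi=\sup_s(v^*-v^+)(s)$. If $v^+(s)<H$, then (10) and Assumption 1 give
$$v^+(s)\ge\max_aq(s,a)-J\ge J^*+v^*(s)-\Xi-H/T-J.$$
That is, $(v^*-v^+)(s)\le\Xi+J+H/T-J^*$.

Some $\bar s\in\mathcal D$ has $v^+(\bar s)=0$. If $v^+(s)=H$, then $H\ge\mathrm{sp}(v^*)$ gives $(v^*-v^+)(s)\le(v^*-v^+)(\bar s)$. So the bound holds at every state. Taking the supremum yields $J\ge J^*-H/T$.

**Unvisited states.** Let $\zeta=(J-\max_aq(\cdot,a))\vee0$. Since $0\le q\le3H$, we have $\zeta/(3H)\in\mathcal V$. This function vanishes on $\mathcal D$, so its least-squares coefficient is zero. Lemma 1 gives $P\zeta\le3H\beta b_n$.

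**Summation.** The greedy action satisfies $v^+(s_t)\le q(s_t,a_t)-J+\zeta(s_t)$. Combining this with (10) and optimism,
$$J^*-r(s_t,a_t)\le\frac HT+[Pv^+](s_t,a_t)-v^+(s_t)+18H\beta b_n(s_t,a_t)+\zeta(s_t).$$
The function $\zeta$ vanishes at the first state of the epoch. Summing over the epoch therefore bounds its regret by
$$H+\sum_t\Big(\frac HT+21H\beta b_n(s_t,a_t)+[P(v^+-\zeta)](s_t,a_t)-(v^+-\zeta)(s_{t+1})\Big).$$

Across all epochs, the last two terms form a martingale difference sequence bounded by $4H$. By the Azuma–Hoeffding inequality, they sum to $O(H\sqrt{T\log(1/\delta)})$ with probability at least $1-\delta$.

Since $\det\Lambda_T\le(1+T)^d$, there are $O(d\log T)$ epochs. Within an epoch, $\Lambda_n\preceq\Lambda_{t-1}$ and $\det\Lambda_{t-1}\le2\det\Lambda_n$, which imply $\Lambda_{t-1}\preceq2\Lambda_n$. Finally, $\sum_t\|\varphi_t\|^2_{\Lambda_{t-1}^{-1}}\le2d\log(1+T)$ by [24, Lemma 11]. Cauchy–Schwarz gives $\sum_tb_n(s_t,a_t)=O(\sqrt{dT\log T})$, and the theorem follows. ∎

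## D Covering Numbers

Every function $q$ formed by Algorithm 1 can be written as
$$q=r+\gamma\,\mathrm{Clip}\Big(c+\frac{\langle\varphi,w\rangle}{1\vee\langle\varphi,w'\rangle};0,H\Big)+H\big(1\wedge9\beta\|A\varphi\|\big),$$
where $c\in[0,H]$, $\|w\|_\infty\le HT$, $\|w'\|_\infty\le T$ and $A\in[-1,1]^{d\times d}$. Let $\mathcal V$ consist of the constant $1$ and, for all such $q$ and all $J\in[0,3H]$, the functions
$$\frac1H\mathrm{Clip}\big(\max_aq(\cdot,a)-J;0,H\big),\qquad\frac1{3H}\mathrm{Clip}\big(J-\max_aq(\cdot,a);0,3H\big).$$

For $H\le T$, these functions have $d^2+2d+2$ polynomially bounded parameters. They are $\mathrm{poly}(d,T,\beta)$-Lipschitz in those parameters in the sup norm. A grid gives $\log N=O(d^2\log(dT\beta))$. Thus (1) holds for $\beta=C_1d\log(dT/\delta)$ when $C_1$ is a sufficiently large absolute constant.
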